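\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbC}{\mathbb C}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fd}{\mathfrak d_H}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\Poi}{\mathsf P}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Comm}{\operatorname{Comm}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Acc}{\operatorname{Acc}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
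\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bfseries The Copy Complexity of Symmetry Release:\\ Hilbert Dimension plus Commutant Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Releasing a symmetry constraint can improve the optimal predictor only if the constraint discards label information. Detecting a symmetry-breaking signal does not settle this, because invariant readouts may already carry the same information. We determine the cost of the decision itself. For every compact group $H$ acting in dimension $d$, we construct a test that uses $(d+\dim\Comm(H))\,\mathrm{poly}(\log d,1/\eps)$ labeled copies. It accepts when the group twirl is sufficient for a binary task, and rejects when some bounded loss improves by $\eps$ after release. No assumption is made on the states. The bound is optimal up to logarithmic factors at inverse-polylogarithmic $\eps$, unless the group acts by scalars on more than three quarters of the space. Under a somewhat stronger condition it is optimal up to $d^{o(1)}$ even when release raises the accuracy from $51\%$ to $99\%$. The test learns only the symmetric model, through a holomorphic estimator whose error does not bias the decision. It extends to arbitrary channels, and tests quantum conditional independence of $A$ and $B$ given $C$ with $\widetilde O(d_Ad_Bd_C+d_A^2d_C^2)$ copies for $d_A\le d_B$ and fixed accuracy, improving the bound $\widetilde O(d_A^3d_Bd_C^3)$.
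\end{abstract}

\section{Introduction}

An invariant readout sees a quantum state only through its group twirl. Chen \cite{Chen} asked when finite data justify giving up this restriction, and proposed a global gate that detects the symmetry-breaking component of the class difference. That component can be large when nothing is lost. Suppose that one qubit stores the label, a second is always in the state $|0\rangle$, and the group flips the second qubit. The gate reports a signal of constant size, yet an invariant measurement classifies perfectly.

The release decision therefore concerns a different hypothesis: that the twirled state retains everything the original state says about the label. This hypothesis is nonlinear in the data and does not require the states to be symmetric. Tomography decides it with order $d^2$ copies. We show that its true cost, up to logarithms and the dependence on accuracy, is
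\begin{equation}
d+\dim\Comm(H),
\label{eq:headline}
\end{equation}
where $\Comm(H)$ is the algebra of invariant operators. The first term is the cost of telling whether two states are equal. The second is the number of parameters of the symmetric model. The $d^2-\dim\Comm(H)$ parameters that release would open never have to be learned.

The main result is the upper bound, Theorem~\ref{thm:upper}. Losslessness is equivalent to a family of linear equations in the states, with coefficients determined by the symmetric model. Substituting estimated coefficients leaves a small residual even when nothing is lost, and separating a small trace norm from a large one takes nearly $d^2$ copies in general \cite{Wang}. We avoid this obstacle in three steps. A two-sided cutoff removes the part of the spectrum that cannot be learned while keeping the equations essentially exact. The equations are then compressed into one trace polynomial of degree about $\sqrt d$. Finally, the coefficients are evaluated on a non-Hermitian estimate that is holomorphic in its Gaussian noise. The mean value property removes the bias, and a dimension-free derivative bound controls the fluctuation.

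Theorems~\ref{thm:lower} and~\ref{thm:maxgap} show that both terms in \eqref{eq:headline} are needed. The first matches the test up to logarithms at an inverse-polylogarithmic gain. The second matches it up to $d^{o(1)}$ at every fixed gain below $1/2$.

\subsection{Relation to existing tests of symmetry and sufficiency}

Symmetry tests \cite{LRW} and the gate of \cite{Chen} address linear hypotheses, as does state certification \cite{OW,BOW}. Our hypothesis is sufficiency in the sense of Petz \cite{Petz}. When the group randomizes a subsystem, it is the quantum Markov condition \cite{HJPW}. Testers that improve on learning are known for classical distributions \cite{CDKS} and for a classical conditioning register \cite{Yu}. For a quantum conditioning register $C$, the closest result is that of Gao and Yu \cite{GY}, who use $\widetilde O(d_A^3d_Bd_C^3/\eps^2)$ copies for $d_A\le d_B$, with $\eps$ the Petz recovery error. We know of no better general bound besides tomography. For a binary label their dimension dependence is $d_Bd_C^3$, whereas \eqref{eq:headline} gives the optimal $d_Bd_C+d_C^2$.

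Several ingredients come from elsewhere. Characterizing sufficiency by quadratic forms goes back to Petz; see \cite{GLMR} for the Fisher-metric version. We use the random purification channel of \cite{TWZ}, which was applied to tomography in \cite{PSTW}. Cancelling Gaussian bias with complex noise is a classical device \cite{Stefanski}. Our final measurement is a quantum U-statistic \cite{GB}, and such statistics of high degree also underlie optimal trace-distance estimation \cite{CGW}. The lower bounds use a matrix-valued version of the Haar-random moment matching developed for spectra in \cite{Wang}; see also \cite{FOW}.

\section{Problem Setting: Losslessness as a Testable Hypothesis}

The decision is defined by the representation and an unknown labeled state. We count labeled copies and allow arbitrary collective measurements on them.

\subsection{Group actions and labeled states}

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_j$ for Schatten norms. Logarithms are natural, and $c,C$ denote positive absolute constants. A known unitary representation of a compact group $H$ decomposes as
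\[
\cH=\bigoplus_\lambda V_\lambda\otimes\bbC^{m_\lambda},\qquad
\cA=\Comm(H)=\bigoplus_\lambda I\otimes M_{m_\lambda},\qquad
\fm=\dim\cA=\sum_\lambda m_\lambda^2 .
\]
Let $d=\dim\cH$. Let $m_*$ be the largest multiplicity of a one-dimensional irreducible representation, or zero if none occurs. The twirl $\cT$ is the Hilbert--Schmidt projection onto $\cA$. For an operator $Z$, let $[Z]_\lambda$ be the partial trace over $V_\lambda$ of its $\lambda$th diagonal block. If $f\in\cA$ has blocks $f_\lambda$, then $\Tr(Zf)=\sum_\lambda\Tr([Z]_\lambda f_\lambda)$.

A \emph{task} is a pair $\rho_+,\rho_-\succeq0$ with $\Tr(\rho_++\rho_-)=1$, so the class priors are included. One labeled copy is the state $\omega=\sum_{y}|y\rangle\langle y|\otimes\rho_y$. Put
\[
\rho=\rho_++\rho_-,\qquad \Delta=\rho_+-\rho_-,\qquad \sigma=\cT\rho .
\]
The best accuracies of unrestricted and invariant measurements are $\Acc=(1+\|\Delta\|_1)/2$ and $\Acc_H=(1+\|\cT\Delta\|_1)/2$.

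\subsection{The recovery defect}

\begin{definition}[Lossless task and recovery defect]
A task is \emph{lossless} if one channel maps $\cT\rho_y$ to $\rho_y$ for both labels. With inverses taken on supports, let $\cR(Z)=\rho^{1/2}\sigma^{-1/2}\cT(Z)\sigma^{-1/2}\rho^{1/2}$ be the Petz map. The \emph{recovery defect} is $\fd=\|\cR(\cT\Delta)-\Delta\|_1$.
\end{definition}

Since $\cR(\sigma)=\rho$, applying $\cR\cT$ moves $\omega$ by $\fd$ in trace norm. Complete $\cR$ to a channel off the support of $\sigma$. Pulling any measurement back through $\cR\cT$ then gives an invariant measurement whose risk differs by at most $\fd/2$, for every loss with values in $[0,1]$. In particular,
\[
0\le\Acc-\Acc_H\le\fd/2 .
\]
Our test detects a large defect. Our lower bounds hold even for tests that need only detect a large gain in accuracy.

\section{Witnesses of Information Loss: From Recovery to One Trace Polynomial}

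The Petz map involves the square root of the full state, which is too expensive to estimate. We replace it by a polynomial in the state whose coefficients lie in the commutant.

\subsection{Sylvester residuals}

For $0<s<1$ write $\bar s=1-s$ and define
\begin{equation}
X_s=\int_0^\infty e^{-us\sigma}\,\cT(\Delta)\,e^{-u\bar s\sigma}\,\dd u\in\cA,
\qquad
E_s=s\rho X_s+\bar sX_s\rho-\Delta .
\label{eq:Xs}
\end{equation}
Since $-\sigma\preceq\cT\Delta\preceq\sigma$, the operator $W=\sigma^{-1/2}\cT(\Delta)\sigma^{-1/2}$ is a contraction. In an eigenbasis of $\sigma$, on its support,
\begin{equation}
(X_s)_{ij}=\frac{\sqrt{\sigma_i\sigma_j}}{s\sigma_i+\bar s\sigma_j}\,W_{ij}.
\label{eq:entries}
\end{equation}
Hence $s\sigma X_s+\bar sX_s\sigma=\cT\Delta$. Comparing entries shows that every Hermitian $v$ commuting with $\sigma$ satisfies
\begin{equation}
s\|\sigma^{1/2}X_sv\|_2\le\|\sigma^{1/2}v\|_2,\qquad
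\bar s\|vX_s\sigma^{1/2}\|_2\le\|\sigma^{1/2}v\|_2 .
\label{eq:weighted}
\end{equation}
We repeatedly use $\|\rho^{1/2}f\|_2=\|\sigma^{1/2}f\|_2$ for $f\in\cA$, and the same identity for right multiplication.

Fix $0<\eps\le1$ and set $\beta=(\eps/16)^2$. Let $\mathcal G\subset[\beta,1-\beta]$ be a $\beta^2$-net with at most $\beta^{-2}$ points.

\begin{lemma}[Linear witnesses]
\label{lem:witness}
If the task is lossless, then $E_s=0$ for all $s$. If $\fd\ge\eps$, then $\|E_s\|_1\ge7\beta$ for some $s\in\mathcal G$.
\end{lemma}

\begin{proof}
Consider the concave function
\[
\mathcal Q(Z)=2\operatorname{Re}\Tr(\Delta Z)-s\Tr(\rho ZZ^\dagger)-\bar s\Tr(\rho Z^\dagger Z).
\]
Its maximizers are the solutions of $s\rho Z+\bar sZ\rho=\Delta$. On $\cA$ it is unchanged when $\rho$ and $\Delta$ are twirled, so $X_s$ maximizes it over $\cA$. Suppose that $\mathcal N$ is a recovery channel. Then $\Phi=\cT\mathcal N^\dagger$ is unital and completely positive, has range in $\cA$, and preserves expectations in $\rho_\pm$. The Kadison--Schwarz inequality gives $\mathcal Q(\Phi Z)\ge\mathcal Q(Z)$. Thus $X_s$ is a global maximizer and $E_s=0$.

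For the second claim define
\[
\cS_s(Z)=\int_0^\infty\rho^{1/2}e^{-us\rho}\,Z\,e^{-u\bar s\rho}\rho^{1/2}\,\dd u .
\]
By Cauchy--Schwarz and $\int_0^\infty\rho e^{-2us\rho}\dd u\preceq I/(2s)$, this map has norm at most $1/(2\sqrt{s\bar s})$ for the operator norm, and by duality for the trace norm. The probability measure $\mu(\dd s)=\dd s/(\pi\sqrt{s\bar s})$ satisfies $\int\sqrt{ab}\,(sa+\bar sb)^{-1}\mu(\dd s)=1$ for $a,b>0$. Therefore $\int X_s\,\dd\mu=W$ and $\int\cS_s(\Delta)\,\dd\mu=\Delta$. Since $\cS_s(E_s)=\rho^{1/2}X_s\rho^{1/2}-\cS_s(\Delta)$,
\[
\cR(\cT\Delta)-\Delta=\int_0^1\cS_s(E_s)\,\mu(\dd s).
\]
One of $s,\bar s$ is at least $1/2$, so \eqref{eq:weighted} gives $\|\rho^{1/2}X_s\rho^{1/2}\|_1\le2$. The same estimate for the trivial group gives $\|\cS_s(\Delta)\|_1\le2$. The complement of $[\beta,1-\beta]$ has measure at most $2\sqrt\beta$, and so
\[
16\sqrt\beta\le\fd\le8\sqrt\beta+(2\beta)^{-1/2}\max_{\beta\le s\le1-\beta}\|E_s\|_1 .
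\]
The maximum is thus at least $11\beta$. On this interval \eqref{eq:entries} gives $|\partial_s(X_s)_{ij}|\le|(X_s)_{ij}|/\beta$, so $\|\partial_sE_s\|_1\le4/\beta$ by \eqref{eq:weighted}. Passing to the net loses at most $4\beta$.
\end{proof}

\subsection{A cutoff that preserves the equations}

Let $r$ be a known upper bound on $\rank\rho$; the choice $r=d$ is always valid. For an integer budget $n\ge3$, write $a\lesssim b$ for $a\le C(\beta^{-1}\log n)^Cb$. Through Section~\ref{sec:test} we assume
\begin{equation}
n\ge C_1(\beta^{-1}\log n)^{C_1}(r+\fm),
\label{eq:budget}
\end{equation}
where the absolute constant $C_1$ is large compared with all constants implicit in $\lesssim$.

Set $J=4\log n$, $\kappa=J^2/\beta$, and $t_\lambda=c_0n/(m_\lambda+J)$, where $c_0<1$ is a small absolute constant fixed below. Define $\varsigma,\delta\in\cA$ by $\varsigma_\lambda=t_\lambda[\rho]_\lambda$ and $\delta_\lambda=t_\lambda[\Delta]_\lambda$. Both have norm at most $n$. By a change of variable in each block, the formula for $X_s$ in \eqref{eq:Xs} also holds with $(\varsigma,\delta)$ in place of $(\sigma,\cT\Delta)$. For $s\in[\beta,1-\beta]$ put
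\begin{equation}
Z_s=\int_{n^{-5}}^1e^{-us\varsigma}\,\delta\,e^{-u\bar s\varsigma}\,\dd u,
\qquad
w=\exp\bigl(-\kappa(2+\varsigma)^{-1}\bigr),
\label{eq:Zw}
\end{equation}
and $E'_s=w(s\rho Z_s+\bar sZ_s\rho-\Delta)w$. The Cauchy--Schwarz bound above gives $\|X_s\|,\|Z_s\|\le\beta^{-1/2}$.

\begin{lemma}[Truncated witnesses]
\label{lem:cutoff}
If $E_s=0$, then $\|E'_s\|_1\le2n^{-4}$. If $\|E_s\|_1\ge7\beta$, then $\|E'_s\|_1\ge\beta$.
\end{lemma}

\begin{proof}
The integral over $[0,n^{-5}]$ has norm at most $n^{-4}$, and the integral over $[1,\infty)$ equals $e^{-s\varsigma}X_se^{-\bar s\varsigma}$. For $x\ge0$,
\[
\exp\Bigl(-\frac{\kappa}{2+x}-\beta x\Bigr)\le e^{2\beta-2\sqrt{\kappa\beta}}\le en^{-8}.
\]
Hence $w(X_s-Z_s)$ and $(X_s-Z_s)w$ have norm at most $2n^{-4}$, and $\|E'_s-wE_sw\|_1\le2n^{-4}$. This proves the first claim.

The mass affected by the cutoff is
\[
\nu_0=\|\sigma^{1/2}(1-w)\|_2^2
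=\sum_\lambda t_\lambda^{-1}\Tr\bigl[\varsigma_\lambda(1-w_\lambda)^2\bigr]
\le\kappa\sum_\lambda\frac{m_\lambda}{t_\lambda}\lesssim\frac{\fm}{n}.
\]
By H\"older's inequality and \eqref{eq:weighted}, each of the three terms of $(1-w)E_s$ and of $E_s(1-w)$ has trace norm at most $\sqrt{\nu_0}$. So $\|E_s-wE_sw\|_1\le6\sqrt{\nu_0}$, and \eqref{eq:budget} gives the second claim.
\end{proof}

\subsection{Compression to an orthogonality test}

Fix $s$. The state $\tau=\frac12\diag(\rho_+,\rho_-,\rho_+,\rho_-)$ on $\bbC^4\otimes\cH$ is one labeled copy together with a random bit. We have $E'_s=2\,\mathsf a\tau\mathsf b$ for the block row and block column
\[
\mathsf a=(w,\ w,\ \bar swZ_s,\ \bar swZ_s),\qquad
\mathsf b=\operatorname{col}\bigl((sZ_s-1)w,\ (sZ_s+1)w,\ w,\ w\bigr).
\]
Both have norm at most $1/\beta$. Let $k=\lceil2\sqrt r\rceil$ and $h(x)=1-(1-x)^k$, and define
\begin{equation}
\begin{gathered}
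p=\beta^2\mathsf a^\dagger\mathsf a,\qquad q=\beta^2\mathsf b\mathsf b^\dagger,\\
P=\tau^{1/2}p\tau^{1/2},\qquad Q=\tau^{1/2}q\tau^{1/2},\qquad F_s=\Tr[h(P)h(Q)].
\end{gathered}
\label{eq:F}
\end{equation}
The entries of $p$ and $q$ lie in $\cA$. The operators $P,Q$ are positive, with trace at most one and rank at most $4r$.

\begin{proposition}[Scalar witness]
\label{prop:F}
If the task is lossless, then $F_s\le\beta^6/100$ for every $s\in\mathcal G$. If $\fd\ge\eps$, then $F_s\ge\beta^6/16$ for some $s\in\mathcal G$.
\end{proposition}

\begin{proof}
Polar decomposition gives $\|P^{1/2}Q^{1/2}\|_1=\beta^2\|E'_s\|_1/2$. On $[0,1]$ we have $kx/(1+kx)\le h(x)\le kx$. The upper bound yields $F_s\le k^2\Tr(PQ)\le k^2\|P^{1/2}Q^{1/2}\|_1^2$.

The lower bound lets us write $P^{1/2}=\psi(P)h(P)^{1/2}$, where $\psi(0)=0$ and $\psi(x)^2\le x+1/k$. Then $\|\psi(P)\|_4^4\le2+8r/k^2\le4$, and likewise for $Q$. H\"older's inequality with exponents $4,2,4$ gives $\|P^{1/2}Q^{1/2}\|_1\le2\sqrt{F_s}$. Both claims now follow from Lemmas~\ref{lem:witness} and~\ref{lem:cutoff}.
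\end{proof}

\section{Unbiased Coefficients from the Symmetric Model}

The coefficients $p,q$ are unknown, and a Hermitian estimate of them would add its squared error to $F_s$. Using two independent records for a purification and its adjoint removes this contribution to all orders.

\subsection{Gaussian records}

We use the following result \cite{TWZ}; see also \cite{PSTW}. For every $N$ and $m$ there is a channel that maps $\eta^{\otimes N}$, for every state $\eta$ on $\bbC^m$, to the average over Haar-random $V\in U(m)$ of $N$ copies of the pure state $\eta^{1/2}V\in\bbC^{m\times m}$. Below, $\Sigma=\diag(I,-I)$, and a standard complex Gaussian entry has second absolute moment one.

\begin{lemma}[Two independent records]
\label{lem:records}
From a Poisson number of labeled copies with mean $2n$, one can generate classical matrices with the joint law of
\[
\bx_\lambda=\alpha_\lambda+\sqrt{t_\lambda/n}\,G_\lambda,\qquad
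\by_\lambda=\alpha_\lambda^\dagger+\sqrt{t_\lambda/n}\,G'_\lambda .
\]
Here the random $m_\lambda\times2m_\lambda$ matrices $\alpha_\lambda$ satisfy $\alpha_\lambda\alpha_\lambda^\dagger=\varsigma_\lambda$ and $\alpha_\lambda\Sigma\alpha_\lambda^\dagger=\delta_\lambda$. The vector $g=(G_\lambda,G'_\lambda)_\lambda\in\bbC^{4\fm}$ is standard Gaussian and independent of $\alpha$.
\end{lemma}

\begin{proof}
Measure $y$ and $\lambda$ on each copy and discard $V_\lambda$. The counts of the pairs $(y,\lambda)$ are independent Poisson variables with means $2n\Tr[\rho_y]_\lambda$. Apply random purification to the copies of each pair, and place the output in the corresponding number sector of the bosonic Fock space over $\bbC^{m_\lambda\times m_\lambda}$.

Averaged over the count, the result is the Haar average of the coherent state with amplitude $\sqrt{2n}\,a$, where $a=[\rho_y]_\lambda^{1/2}V$. Indeed, the random phase of $V$ removes the coherence between number sectors and leaves Poisson weights. Heterodyne detection returns $\sqrt{2n}\,a+N_1$ with $N_1$ standard Gaussian. Add and subtract an independent standard Gaussian $N_2$, and divide by $\sqrt{2n}$. Since $(N_1\pm N_2)/\sqrt2$ are independent and standard, this gives two independent observations of $a$ at noise level $n^{-1/2}$. Concatenate the two labels, multiply by $\sqrt{t_\lambda}$, and take the adjoint of the second observation.
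\end{proof}

From now on we condition on $\alpha$. In \eqref{eq:Zw}, replace $\varsigma$ by $\bx\by$ and $\delta$ by $\bx\Sigma\by$. The entries of $p$ and $q$ are polynomials of degree at most four in $w$, $Z_s$, and $Z_s^\dagger=Z_{\bar s}$. Evaluating these polynomials on the new $w,Z_s,Z_{\bar s}$ defines $p(g)$ and $q(g)$. They are computable from the records, and they are holomorphic in $g$ wherever $2+\bx\by$ is invertible. Define $P(g),Q(g),F_s(g)$ by \eqref{eq:F}. At $g=0$ all of these take their true values.

\subsection{A dimension-free derivative bound}

Let $\cD$ be the set of $g$ with $\sqrt{t_\lambda/n}\max\{\|G_\lambda\|,\|G'_\lambda\|\}\le1/20$ for all $\lambda$. It is compact, convex, and invariant under multiplication by a phase.

\begin{lemma}[Weighted smoothness]
\label{lem:smooth}
Each $f\in\{p,q\}$ is holomorphic near $\cD$. For $g\in\cD$ and every direction $v$,
\[
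\|f(g)\|\lesssim1,\qquad
\max\bigl\{\|\tau^{1/2}\partial_vf(g)\|_2,\ \|\partial_vf(g)\tau^{1/2}\|_2\bigr\}\le\eta_n|v|,
\qquad \eta_n\lesssim n^{-1/2}.
\]
\end{lemma}

\begin{proof}
Work in one block and put $\Lambda=(1+\varsigma)^{1/2}$. A dot denotes differentiation along a direction with $\|\dot\bx\|_2,\|\dot\by\|_2\le1$. By the product rule,
\[
\|f\|_\star=\max\{\|f\|,\|\Lambda f\Lambda^{-1}\|,\|\Lambda^{-1}f\Lambda\|\}
+\max\{\|\Lambda\dot f\|_2,\|\dot f\Lambda\|_2\}
\]
is submultiplicative. We bound it for $w$ and $Z_s$.

\emph{Resolvents.} Let $|z|\ge1$, $|\arg z|\le3\pi/4$, and $\Gamma=(|z|+\varsigma)^{1/2}$. For $x\ge0$ we have $|z+x|\ge(|z|+x)/3$. Since $\|\Gamma^{-1}\alpha\|\le1$ and $\|\Gamma^{-1}\|\le1$,
\[
\|\Gamma^{-1}(\bx\by-\varsigma)\Gamma^{-1}\|\le\tfrac2{20}+\tfrac1{400}<\tfrac16 .
\]
So $R=(z+\bx\by)^{-1}$ exists and $\|\Gamma R\Gamma\|\le6$. Taking $z=2$ proves holomorphy. We also have $\|\Lambda^{-1}\bx\|,\|\by\Lambda^{-1}\|\le2$ and $\dot R=-R(\dot\bx\by+\bx\dot\by)R$. For $i,j\in\{0,1\}$ these facts give
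\[
\|\Lambda^iR\Lambda^j\|\le C|z|^{(i+j-2)/2},\qquad
\|\Lambda^i\dot R\Lambda^j\|_2\le C|z|^{(i+j-3)/2}.
\]
The identities $zR=1-R\bx\by=1-\bx\by R$ extend the first bound to $(i,j)=\pm(1,-1)$. In particular $\|R\|_\star\le C/|z|$.

\emph{The cutoff.} Let $\gamma_t$ be the upward-oriented boundary of $\{|z|\ge t,\ |\arg z|\le3\pi/4\}$. For $t\ge1$ the spectrum of $-\bx\by$ lies to its left. On $\operatorname{Re}z<2$, the function $\phi(z)=1-e^{-\kappa/(2-z)}$ is holomorphic and satisfies $|\phi(z)|\le\kappa/|2-z|$. Hence $1-w=(2\pi i)^{-1}\int_{\gamma_1}\phi(z)R\,\dd z$ and $\|w\|_\star\le C\kappa$.

\emph{The Sylvester integral.} For $0<u\le1$, write $S(u)=e^{-u\bx\by}=(2\pi i)^{-1}\int_{\gamma_{1/u}}e^{uz}R\,\dd z$. Rescaling the contour gives, for the same pairs $(i,j)$ as before,
\[
\|\Lambda^iS(u)\Lambda^j\|\le Cu^{-(i+j)/2},\qquad
\|\Lambda^i\dot S(u)\Lambda^j\|_2\le Cu^{(1-i-j)/2}.
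\]
We can write $\bx\Sigma\by=\Lambda B\Lambda$ with $\|B\|\le4$, and its derivative as $B_1\Lambda+\Lambda B_2$ with $\|B_1\|_2,\|B_2\|_2\le2$. The integrand of $Z_s$ is $Y=S\Lambda B\Lambda S'$, where $S=S(su)$ and $S'=S(\bar su)$. Each of the three operator norms in $\|Y\|_\star$ is at most $C/(\beta u)$. So is the Hilbert--Schmidt norm of each term in
\[
\Lambda\dot Y=(\Lambda\dot S\Lambda)B(\Lambda S')+(\Lambda S)B_1(\Lambda S')
+(\Lambda S\Lambda)B_2S'+(\Lambda S\Lambda)B(\Lambda\dot S'),
\]
and $\dot Y\Lambda$ is treated symmetrically. Integration gives $\|Z_s\|_\star\le C\beta^{-1}\log n$, and the same holds for $Z_{\bar s}$.

Every entry $e$ of $p$ or $q$ therefore has $\|e\|_\star\lesssim1$ in each block. A direction $v$ moves $(\bx_\lambda,\by_\lambda)$ at speed $\sqrt{t_\lambda/n}\,|v_\lambda|$, so
\[
\|\rho^{1/2}\partial_ve\|_2^2=\sum_\lambda t_\lambda^{-1}\|\varsigma_\lambda^{1/2}\partial_ve_\lambda\|_2^2\lesssim|v|^2/n .
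\]
The right-sided bound is identical, and $\tau\preceq I_4\otimes\rho$ completes the proof.
\end{proof}

\subsection{Substitution error}

\begin{proposition}[Stability of the witness]
\label{prop:plugin}
Outside an event of probability $\lesssim r/n$, we have $g\in\cD$,
\[
\|P(g)-P\|\le1/k,\qquad \|Q(g)-Q\|\le1/k,\qquad |F_s(g)-F_s|\le\beta^6/100 .
\]
\end{proposition}

\begin{proof}
A standard Gaussian $m\times2m$ matrix has norm at most $C\sqrt{m+J}$ with probability at least $1-e^{-J}$. For small $c_0$, therefore, $g\notin\cD$ has probability at most $2\fm e^{-J}\le2n^{-3}$.

Let $\Pi$ be the nearest-point projection onto $\cD$. It suffices to prove the estimates for $\Pi g$. The map $\Pi$ is $1$-Lipschitz and commutes with phases, so the law of $\Pi g$ is phase invariant. By the mean value property on discs,
\begin{equation}
\bbE f(\Pi g)=f(0)\quad\text{for every $f$ holomorphic near $\cD$.}
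\label{eq:mean}
\end{equation}

Let $p_i$ be the partial derivatives of $p\circ\Pi$ in real orthonormal coordinates, which exist almost everywhere, and put $Y_i=\tau^{1/2}p_i\tau^{1/2}$. For unit vectors $e,e'$, Lemma~\ref{lem:smooth} bounds the gradients of the real and imaginary parts of $\langle e,\tau^{1/2}p(\Pi g)e'\rangle$ by $\eta_n$. Writing $\tau=\sum_j\tau_j|e_j\rangle\langle e_j|$, we get
\[
\Bigl\langle e,\sum_iY_iY_i^\dagger e\Bigr\rangle
=\sum_j\tau_j\sum_i|\langle e,\tau^{1/2}p_ie_j\rangle|^2\le2\eta_n^2 .
\]
Likewise $\|\sum_iY_i^\dagger Y_i\|\le2\eta_n^2$.

Pisier's inequality \cite{Pisier} states that $\bbE\Psi(Y(g)-\bbE Y)\le\bbE\Psi(\frac\pi2\partial_{g'}Y(g))$ for convex $\Psi$, Lipschitz $Y$, and an independent copy $g'$ of $g$. A Gaussian series of $N\times N$ matrices, whose row and column variances have norm at most $v$, satisfies $\bbE e^{t\|\cdot\|}\le2Ne^{t^2v/2}$ \cite{Tropp}. Apply these two facts on the support of $\tau$, and use \eqref{eq:mean}. For $\xi=\max\{\|P(\Pi g)-P\|,\|Q(\Pi g)-Q\|\}$ and $t>0$, they give
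\[
\bbE e^{t\xi}\le16r\exp(C\eta_n^2t^2).
\]
Take $t=4k\log n$, so that $\eta_nt\le1$ by \eqref{eq:budget}. Markov's inequality shows that $\xi>1/k$ has probability at most $Cn^{-3}$. Jensen's inequality gives $\bbE e^{4k\xi}\le(Cn)^{1/\log n}\le C$.

At the point $\Pi g$ we have $\|1-P\|\le1+\xi$ and $\|\partial_vP\|_1\le\eta_n|v|$, and the same holds for $Q$. Differentiating $h$ gives $|\partial_vF_s|\le4k\eta_ne^{2k\xi}|v|$. The Gaussian Poincar\'e inequality and \eqref{eq:mean} now yield
\[
\bbE|F_s(\Pi g)-F_s|^2\le Ck^2\eta_n^2\lesssim r/n .
\]
Chebyshev's inequality finishes the proof.
\end{proof}

\section{The Release Test}
\label{sec:test}

Once the coefficients are fixed, the witness is a known polynomial of degree $2k$ in the unknown state. It can be measured with about $k^2$ copies in any dimension.

\subsection{Measuring the witness}

\begin{lemma}[Variance bound]
\label{lem:ustat}
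Let $p,q$ be known matrices, not necessarily Hermitian, of norm at most $M$. Let $\tau$ be a state for which $P=\tau^{1/2}p\tau^{1/2}$ and $Q=\tau^{1/2}q\tau^{1/2}$ satisfy $\|1-P\|,\|1-Q\|\le1+1/k$. For an integer $b\ge kM^2$, there is an observable on $2kb$ copies, independent of $\tau$, with mean $\operatorname{Re}\Tr[h(P)h(Q)]$ and variance at most $CkM^2/b$.
\end{lemma}

\begin{proof}
The function
\[
\Psi(\tau_1,\ldots,\tau_{2k})=\Tr\Bigl[\Bigl(1-\prod_{i\le k}(1-p\tau_i)\Bigr)\Bigl(1-\prod_{i>k}(1-q\tau_i)\Bigr)\Bigr]
\]
is affine in each argument, so on states it is the expectation of a fixed operator in $\bigotimes_i\tau_i$. When all arguments equal $\tau$, its value is $\Psi_0=\Tr[h(P)h(Q)]$. Divide the copies into $2k$ batches of size $b$. Let $\mathsf U$ be the average of this operator over all choices of one copy from each batch.

We use the Hoeffding decomposition for the seminorm $\|B\|_\tau=\|(\tau^{1/2})^{\otimes j}B\|_2$ on $j$ copies. Expand
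\[
\Psi(\tau+\zeta_1,\ldots,\tau+\zeta_{2k})=\sum_{S}\Tr\Bigl(K_S\bigotimes_{i\in S}\zeta_i\Bigr).
\]
The centering map $B\mapsto B-\Tr(\tau B)I$ is the orthogonal projection away from $I$. Comparing expectations in product states shows that $\mathsf U$ is the sum over $S$ of the fully centered $K_S$, each averaged over its $b^{|S|}$ placements. Centered operators on different sets of copies are orthogonal. Hence
\[
\|\mathsf U-\Psi_0\|_\tau^2\le\sum_{S\ne\emptyset}b^{-|S|}\|K_S\|_\tau^2 .
\]

The term with $S=\{i_1<\cdots<i_j\}$ equals $\pm\Tr(\zeta_{i_1}B_1\cdots\zeta_{i_j}B_j)$, where $B_l=\varphi_l(p\tau,q\tau)c_l$ and $c_l\in\{p,q\}$. Together, the products $\varphi_l$ contain at most $2k$ factors $1-p\tau$ or $1-q\tau$, and at most one factor $h(p\tau)$ or $h(q\tau)$. Thus $K_S$ is $\pm\bigotimes_lB_l$ times a cyclic permutation. Since $\tau^{1/2}\varphi_l(p\tau,q\tau)=\varphi_l(P,Q)\tau^{1/2}$,
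\[
\|K_S\|_\tau=\prod_l\|\tau^{1/2}B_l\|_2\le M^j\prod_l\|\varphi_l(P,Q)\|\le CM^j .
\]
Therefore $\|\mathsf U-\Psi_0\|_\tau^2\le C((1+M^2/b)^{2k}-1)\le CkM^2/b$.

Average $\mathsf U$ over all permutations of the copies, and call the result $\overline{\mathsf U}(p,q)$. This does not increase the seminorm. A permutation-invariant operator is determined by its expectations in tensor powers of states, so $\overline{\mathsf U}(p,q)^\dagger=\overline{\mathsf U}(p^\dagger,q^\dagger)$. The pair $(p^\dagger,q^\dagger)$ satisfies the same hypotheses. By the triangle inequality, the Hermitian part of $\overline{\mathsf U}(p,q)$ is the required observable.
\end{proof}

\subsection{Algorithm and guarantee}

Choose the least $n$ satisfying \eqref{eq:budget}. For each $s\in\mathcal G$, perform the following steps on fresh copies.
\begin{enumerate}
\item Generate the records of Lemma~\ref{lem:records}. Stop with an arbitrary answer if this needs more than $4n$ copies, or if $2+\bx\by$ is singular.
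\item Compute $p(g)$ and $q(g)$ from the records.
\item Measure the observable of Lemma~\ref{lem:ustat} for these coefficients, with $b=\lfloor n/(2k)\rfloor$. Call the outcome $\widehat F_s$.
\end{enumerate}
Output \textsc{release} if some $\widehat F_s$ exceeds $\beta^6/25$, and \textsc{retain} otherwise.

\begin{theorem}[Release test for every compact group]
\label{thm:upper}
For every representation of a compact group and every $0<\eps\le1$, the test uses at most
\[
(r+\fm)\left(\frac{C\log(r+\fm)}{\eps}\right)^{C}
\]
labeled copies. For every task with $\rank\rho\le r$, with probability at least $2/3$, it outputs \textsc{retain} if the task is lossless and \textsc{release} if $\fd\ge\eps$. With $r=d$ it applies to all tasks.
\end{theorem}

\begin{proof}
Fix $s$. The Poisson count exceeds $4n$ with probability at most $1/n$. On the event of Proposition~\ref{prop:plugin}, Lemma~\ref{lem:ustat} applies with $M\lesssim1$. Its outcome then has conditional mean $\operatorname{Re}F_s(g)$ and variance $\lesssim r/n$. So $|\widehat F_s-F_s|\le\beta^6/50$ outside an event of probability $\lesssim r/n$. By \eqref{eq:budget}, the union of these events over $\mathcal G$ has probability at most $1/3$. Proposition~\ref{prop:F} gives correctness, because $\frac1{100}+\frac1{50}<\frac1{25}<\frac1{16}-\frac1{50}$. The test uses at most $5n\beta^{-2}$ copies, which has the stated form.
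\end{proof}

\section{Statistical Decision Boundary: Both Terms Are Necessary}

A label hidden in a random observable forces the term $d$. The term $\fm$ comes from lossless and lossy tasks whose low-order moments agree. Throughout this section, a test must be correct with probability at least $2/3$ under each hypothesis.

\subsection{The Hilbert dimension}

\begin{lemma}[Hidden observable]
\label{lem:d}
Let $0<\gamma<1/4$ and $\fm\le\gamma^2d^2/25$. Distinguishing lossless tasks from tasks with $\Acc\ge1-\gamma$ and $\Acc_H\le\frac12+\gamma$ requires at least $cd$ copies.
\end{lemma}

\begin{proof}
We use the ensemble of \cite{OW}. Let $O_0$ be a traceless diagonal matrix of signs, with one zero entry if $d$ is odd, and let $O=VO_0V^\dagger$ for Haar-random $V$. Compare $\rho_\pm=(I\pm O)/(2d)$ with the lossless task $\rho_\pm=I/(2d)$. The former has $\Acc\ge1-1/(2d)$. By Schur's lemma,
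\begin{equation}
\bbE\|\cT O\|_2^2=\|O_0\|_2^2\,\frac{\fm-1}{d^2-1}\le\frac{\fm}{d}.
\label{eq:TO}
\end{equation}
Thus $\bbE\|\cT\Delta\|_1^2\le\fm/d^2$, and $\Acc_H\le\frac12+\gamma$ with probability at least $0.99$.

By Cauchy--Schwarz, the squared trace norm of the difference of the averaged $N$-copy states is at most $\bbE(1+\Tr(O_0O)/d)^N-1$. The function $\Tr(O_0O)$ has mean zero and is $2\sqrt d$-Lipschitz in $V$. On $U(d)$, a $1$-Lipschitz function is sub-Gaussian with variance proxy $C/d$ \cite{MM}. The bound is therefore at most $e^{CN^2/d^2}-1$, which is small for $N\le cd$.
\end{proof}

\subsection{Matrix-valued moment matching}

For $T\succeq0$, let $\Poi(T)=e^{-\Tr T}\bigoplus_jT^{\otimes j}/j!$. This state consists of a Poisson number of copies of $T/\Tr T$, with mean $\Tr T$. Random shuffling maps $\Poi(T_1)\otimes\Poi(T_2)$ to $\Poi(T_1\oplus T_2)$. For $T$ on $\bbC^4\otimes\bbC^M$, let $\overline\Poi(T)$ be the average of $\Poi(T)$ over Haar rotations of $\bbC^M$.

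A \emph{gadget} of size $L$ is an operator $0\preceq T\preceq I$ on $\bbC^4\otimes\bbC^L$ with $\Tr T\ge1$. The factor $\bbC^4$ will hold a classical label and one qubit. Two gadgets of equal size are \emph{$K$-matched} if every word of length at most $K$ in their sixteen $L\times L$ blocks has the same trace for both.

\begin{lemma}[Indistinguishability]
\label{lem:match}
Let $T,T'$ be $K$-matched, $M\ge4L$, $0<\theta\le1$, and $0<x\le1/2$. Put $t=\lfloor M/(2L)\rfloor$, $\nu=x\theta M/(8L^2)$, and $T_M=\nu(T^{\oplus t}\oplus\theta I)$ on $\bbC^4\otimes\bbC^M$. Define $T'_M$ likewise. Then
\[
\|\overline\Poi(T_M)-\overline\Poi(T'_M)\|_1\le3Mx^{K/2}.
\]
\end{lemma}

\begin{proof}
Replace the $t$ gadgets one at a time. Adjoining known summands and rotating again is a channel. So it suffices to compare $\overline\Poi(\nu(T\oplus\theta I))$ and $\overline\Poi(\nu(T'\oplus\theta I))$ in dimension $M'=M-(t-1)L\ge M/2$.

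Write the two arguments as $\nu(\theta I+e)$ and $\nu(\theta I+e')$. The contractions $e,e'$ are supported on $\bbC^4\otimes\bbC^L$, and their word traces agree up to length $K$. Summing the exponential series gives
\[
\Tr\bigl[\Poi(\nu\theta I)^{-1}\Poi(\nu\theta I+\nu e_1)\Poi(\nu\theta I+\nu e_2)\bigr]=\exp\bigl(\nu\Tr(e_1e_2)/\theta\bigr).
\]
Let $\zeta(e_1,e_2)=(\nu/\theta)\Tr(e_1Ve_2V^\dagger)$, where $V$ is Haar-random on $\bbC^{M'}$. By Cauchy--Schwarz, the squared trace norm in one step is at most
\[
\bbE\bigl[\exp\zeta(e,e)-2\exp\zeta(e,e')+\exp\zeta(e',e')\bigr].
\]
By Schur--Weyl duality, the Haar average of $e^{\otimes j}$ is determined by word traces of length at most $j$. The Taylor terms of order $j\le K$ therefore cancel. Next, $|\zeta|\le(4\nu/\theta)\sum_{a,b\le L}|V_{ab}|^2$ and $\bbE|V_{ab}|^{2j}\le j!/M'^j$, so Minkowski's inequality gives $\bbE|\zeta|^j/j!\le x^j$. The remaining terms sum to at most $8x^{K+1}$. Take square roots and add the $t$ steps.
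\end{proof}

To place gadgets in the representation, we use \emph{cells}. A cell of size $M$ is a copy of $\bbC^2\otimes\bbC^M$ in $\cH$ of one of three kinds.
\begin{enumerate}
\item For $\dim V_\lambda\ge2$, take $\bbC^2\subseteq V_\lambda$ and $M=m_\lambda$.
\item For distinct one-dimensional $\lambda,\lambda'$, put $|0\rangle\otimes\bbC^M$ and $|1\rangle\otimes\bbC^M$ in their respective isotypic components, with $M=\min\{m_\lambda,m_{\lambda'}\}$.
\item Put $|0\rangle\otimes\bbC^M$ in the component defining $m_*$ and $|1\rangle\otimes\bbC^M$ in its orthogonal complement, with $M=\min\{m_*,d-m_*\}$.
\end{enumerate}
In each case an invariant operator has no matrix elements between the two halves. Let $\mathcal Z$ dephase the cell qubit. If $\Delta=\bigoplus_i\Delta_i$ over orthogonal cells, trace-norm duality gives
\begin{equation}
\|\cT\Delta\|_1\le\sum_i\|\mathcal Z\Delta_i\|_1 .
\label{eq:dephase}
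\end{equation}

If $m_*^2\le\frac34\fm$, use all cells of the first kind, and pair the one-dimensional representations consecutively in order of decreasing multiplicity. This gives $\sum_iM_i^2\ge(\fm-m_*^2)/2\ge\fm/8$. Otherwise, if $m_*\le\frac34d$, one cell of the third kind has $M^2\ge m_*^2/9\ge\fm/12$. Discarding cells of size below $4L$ reduces $\sum_iM_i^2$ by at most $4Ld$.

Suppose that $\fm\ge100Ld$. Place an independently rotated $T_{M_i}$ in each remaining cell and normalize the direct sum. Do the same with $T'$. This defines two random tasks with a common normalizing constant $n_0$. By Lemma~\ref{lem:match}, their averaged Poisson samples of mean $n_0$ differ in trace norm by at most $3dx^{K/2}$. Since $t\ge M/(4L)$,
\begin{equation}
n_0\ge c\,x\theta L^{-3}\,\fm .
\label{eq:n0}
\end{equation}
If $3dx^{K/2}\le1/10$ and $n_0$ is large, no test distinguishes the two random tasks with $n_0/4$ copies.

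\subsection{A boundary sharp up to logarithms}

\begin{theorem}[Matching lower bound]
\label{thm:lower}
Let $d$ exceed an absolute constant and let $m_*\le\frac34d$. Distinguishing lossless tasks from tasks with $\Acc-\Acc_H\ge c/\log^3d$ requires at least $c(d+\fm)/\log^3d$ copies.
\end{theorem}

\begin{proof}
Take $K=\lceil\log_2(30d)\rceil$, $x=1/4$, $\theta=1$, $\ell=K+2$, and $L=2\ell$. If $\fm<100Ld$, Lemma~\ref{lem:d} with $\gamma=1/8$ suffices. Assume $\fm\ge100Ld$.

Consider two disjoint paths with $\ell$ vertices each, and let $\mathsf L$ be their graph Laplacian. Designate two endpoints as label ends and two as breaking ends, with coordinate projectors $\Pi_{\rm l}$ and $\Pi_{\rm b}$. With $|u\rangle=|0\rangle-|1\rangle$, define a gadget by its label blocks
\[
5T_+=|0\rangle\langle0|\otimes\mathsf L+|u\rangle\langle u|\otimes\Pi_{\rm b},
\qquad
5T_-=5T_++\ell^{-1}|0\rangle\langle0|\otimes\Pi_{\rm l}.
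\]
In the null gadget both label ends lie on the same path. In the alternative gadget each path has one end of each type. A word trace is a weighted count of closed walks, and no walk of length at most $K$ visits both ends of a path. Both gadgets have two ends of each type, so they are $K$-matched.

The null task is lossless. To see this, let $\mathcal E_i\subset\bbC^{M_i}$ be the rotated span of the paths with two label ends. Each $\rho_y$ is the sum of parts supported on the spaces $|0\rangle\otimes\mathcal E_i$ and a label-independent remainder supported on the spaces $\bbC^2\otimes\mathcal E_i^\perp$. The projector onto $V_\lambda\otimes\mathcal E_i$, in the component containing $|0\rangle\otimes\bbC^{M_i}$, is invariant and annihilates the remainder. A recovery channel measures these projectors. On outcome $i$ it resets the factor $V_\lambda$, and otherwise it prepares the normalized remainder.

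Now halve $\rho_-$ in both tasks and renormalize. This preserves losslessness. On Poisson samples it amounts to discarding each negative example with probability $1/2$, so the samples remain indistinguishable and have mean at least $n_0/2$. On a path of the alternative gadget, the class difference $T_+-T_-/2$ is one tenth of the quadratic form
\[
\sum_{j=1}^{\ell}|z_j-z_{j+1}|^2-|z_1|^2/\ell,
\]
where $z_{\ell+1}$ is the coordinate of $|1\rangle\otimes|\ell\rangle$. Dephasing replaces $|z_\ell-z_{\ell+1}|^2$ by $|z_\ell|^2+|z_{\ell+1}|^2$. The dephased form is nonnegative by Cauchy--Schwarz, so its trace norm equals its trace. The original form has the same trace and takes the value $-1/(\ell(\ell+1))$ on the constant unit vector. Its trace norm is therefore larger by at least $2/(\ell(\ell+1))$.

Apart from the factor $\nu$, a cell has trace at most $4M$ and contains at least $M/(2L)$ such paths. By \eqref{eq:dephase}, $\Acc-\Acc_H\ge cL^{-3}$. Equation \eqref{eq:n0} gives the copy bound.
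\end{proof}

\subsection{Hardness at the largest possible gain}

A lossless task can imitate a far more lossy one. The reason is that matrices of the form $S_y\otimes S_b$ need satisfy no noncommutative polynomial identity of low degree, so every small change in their moments can be realized.

Let $\mathcal V$ be the real Euclidean space of complex functions on words of length $1,\ldots,K$ in the four letters $(y,b)\in\{\pm\}^2$ that are invariant under rotation of a word and conjugated by its reversal. For a tuple $N$ of four Hermitian matrices, let $N_u$ be the product along the word $u$, and let $\mathsf M(N)=(\Tr N_u)_u\in\mathcal V$.

\begin{lemma}[Moments of a product tuple are interior]
\label{lem:open}
For each $K\ge1$ there is a tuple $N_{yb}=S_y\otimes S_b$ of size $L_0\le4^{K+1}$, with $0\preceq S_y\preceq I$, that has the following property. For every $\phi\in\mathcal V$ with $|\phi|\le e^{-CK}$, some tuple $0\preceq N'_{yb}\preceq I$ of the same size satisfies $\mathsf M(N')=\mathsf M(N)+\phi$.
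\end{lemma}

\begin{proof}
Take an orthonormal basis $e_u$ indexed by binary words of length at most $K$. Let $a_ye_u=e_{yu}$, with $a_ye_u=0$ when $|u|=K$. Put $S_y=(3+a_y+a_y^\dagger)/10$, so that $I/100\preceq N_{yb}\preceq I/4$.

The recursion $e_{yu}=(10S_y-3)e_u-a_y^\dagger e_u$ expresses each $e_u$ through the vectors $S_ve_\emptyset$ with $|v|\le|u|$, using coefficients of total modulus at most $14^{|u|}$. The square matrix with columns $S_ve_\emptyset$ thus has least singular value at least $e^{-CK}$. The vectors $N_u(e_\emptyset\otimes e_\emptyset)$ are distinct columns of its tensor square. Consequently
\[
\Bigl\|\sum_{|u|\le K}c_uN_u\Bigr\|_2\ge e^{-CK}\Bigl(\sum_u|c_u|^2\Bigr)^{1/2}.
\]

The adjoint of the derivative of $\mathsf M$ at $N$ sends $\phi$ to the Hermitian tuple whose component at the letter $j$ is $\sum_u(|u|+1)\overline{\phi(ju)}N_u$. By the last display, the derivative has a right inverse $\mathsf B$ of norm at most $e^{CK}$. On tuples of contractions, the second derivative of $\mathsf M$ also has norm at most $e^{CK}$. For $|\phi|\le e^{-CK}$, with a larger $C$, the map
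\[
\psi\mapsto\phi+\psi+\mathsf M(N)-\mathsf M(N+\mathsf B\psi)
\]
is therefore a contraction of the ball of radius $2|\phi|$. Its fixed point gives $N'=N+\mathsf B\psi$, with each matrix within $1/100$ of the original.
\end{proof}

\begin{theorem}[Lower bound at maximal gain]
\label{thm:maxgap}
Fix $0<\gamma<1/4$. Let $d\ge d_0(\gamma)$ and $m_*^2\le\frac34\fm$. Distinguishing lossless tasks from tasks with $\Acc\ge1-\gamma$ and $\Acc_H\le\frac12+\gamma$ requires at least $(d+\fm)\,e^{-C\sqrt{\log d}}$ copies.
\end{theorem}

\begin{proof}
Take $K=\lceil\sqrt{\log d}\rceil$. A tuple $(T_{yb})$ defines the gadget $\sum_{y,b}|y\rangle\langle y|\otimes|b\rangle\langle b|\otimes T_{yb}$, where the cell qubit uses the basis $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$. On a space with orthonormal basis $f_+,f_-$, define
\[
A_{yb}=\mathbf 1\{y=b\}\,|f_y\rangle\langle f_y|,\qquad
A'_{yb}=\mathbf 1\{y=b\}\,|f_+\rangle\langle f_+| .
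\]
Their word traces agree at length one. At length $j$ they differ by at most one, on at most $2^j$ words. For $\eta\le1/2$, the moment vectors of $(\eta A)^{\oplus R}$ and $(\eta A')^{\oplus R}$ thus differ by at most $3R\eta^2$ in norm.

Choose $R\eta=L_0\lceil10/\gamma\rceil$, and take $1/\eta\ge2$ to be the least integer for which this difference meets the hypothesis of Lemma~\ref{lem:open}. The lemma supplies $N'$ such that
\[
T=N\oplus(\eta A)^{\oplus R},\qquad T'=N'\oplus(\eta A')^{\oplus R}
\]
are $K$-matched gadgets of size $L\le e^{CK}/\gamma^2$. If $\fm<100Ld$, use Lemma~\ref{lem:d}. Otherwise build the random tasks with $\theta=\gamma/(32L)$ and $x=e^{-6K}$. Then $3dx^{K/2}\le3d^{-2}$, and \eqref{eq:n0} gives $n_0\ge\fm e^{-C\sqrt{\log d}}$ for $d\ge d_0(\gamma)$.

Only cells of the first two kinds are used, so the twirl preserves the cell index and the reduced state on $\bbC^{M_i}$. Every summand of the null task, including the padding, has the product form $S_y\otimes D_b$. A recovery channel identifies the summand, discards its second factor, and prepares the normalization of $\sum_b|b\rangle\langle b|\otimes D_b$. Hence the null task is lossless.

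In the alternative task, the summands $N'$ and the padding have total probability at most $\gamma/5+16\theta L\le\gamma$. On the other summands, measuring $b$ reveals the label, and $\mathcal Z$ annihilates the class difference. Thus $\Acc\ge1-\gamma$, and \eqref{eq:dephase} gives $\Acc_H\le(1+\gamma)/2$.
\end{proof}

\section{Consequences: Physical Groups, Channels, and Conditional Independence}

The dimension formula can be evaluated directly for standard symmetries. Applied to a subsystem, it also gives tests for problems in which no group is specified.

\subsection{Symmetries of qubit systems}

Table~\ref{tab:groups} lists examples on $\mathsf n$ qubits. For large $\mathsf n$, each satisfies the hypotheses of both lower bounds. Tomography of an unrestricted task costs order $4^{\mathsf n}$ in every row.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Symmetry & $\dim\Comm(H)$ & Copies\\
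\midrule
Global spin flip & $4^{\mathsf n}/2$ & $4^{\mathsf n}$\\
Particle number & $\binom{2\mathsf n}{\mathsf n}$ & $4^{\mathsf n}$\\
$j\ge1$ independent commuting Pauli operators & $2^{2\mathsf n-j}$ & $2^{2\mathsf n-j}$\\
All unitaries on $j\ge1$ of the qubits & $4^{\mathsf n-j}$ & $2^{\mathsf n}+4^{\mathsf n-j}$\\
All qubit permutations & $\binom{\mathsf n+3}{3}$ & $2^{\mathsf n}$\\
\bottomrule
\end{tabular}
\caption{Cost of the release decision. The last column is sharp up to $\mathrm{poly}(\mathsf n)$ at gain $c/\mathsf n^3$, and up to $2^{O(\sqrt{\mathsf n})}$ at every fixed gain below $1/2$.}
\label{tab:groups}
\end{table}

\subsection{General channels and quantum Markov chains}

\begin{corollary}[Sufficiency of a channel]
Let $\mathcal N$ be a known channel from dimension $d$ to dimension $d'$. With $(d+d'^2)(C\log(d+d')/\eps)^C$ labeled copies, one can distinguish tasks for which $\mathcal N$ is sufficient from tasks whose Petz recovery error for $\mathcal N$ is at least $\eps$.
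\end{corollary}

\begin{proof}
Apply a Stinespring isometry to each copy, and let $H$ be the unitary group of the environment. Then $\fm=d'^2$ and the rank is at most $d$. The Petz map of the twirl is that of $\mathcal N$ followed by the isometry, so Theorem~\ref{thm:upper} applies.
\end{proof}

\begin{corollary}[Quantum conditional independence]
\label{cor:cmi}
Let $2\le d_A\le d_B$, $D=d_Ad_Bd_C$, and $0<\eps\le1$. For an arbitrary state on $ABC$, one can distinguish $I(A:B|C)=0$ from $I(A:B|C)\ge\eps$ with
\[
(D+d_A^2d_C^2)\,(C\log D/\eps)^C
\]
copies. For large $D$, at least $cD$ copies are necessary when $\eps\le1/5$, and at least $c(D+d_C^2)/\log^3D$ when $\eps\le c/\log^6D$.
\end{corollary}

\begin{proof}
Embed $A$ in $t=\lceil\log_2d_A\rceil$ qubits and put $C_i=CA_1\cdots A_{i-1}$. The chain rule writes $I(A:B|C)$ as the sum of the nonnegative terms $I(A_i:B|C_i)$. Measuring one of the three Pauli operators on $A_i$ defines a binary task on $BC_i$. For $H=U(B)$ it has dimension at most $D$ and $\fm\le d_A^2d_C^2$. If $I(A:B|C)=0$, all $3t$ tasks are lossless \cite{HJPW}.

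For fixed $i$, the three tasks have the same Petz map. Expanding $A_i$ in the Pauli basis shows that this map recovers $\rho_{A_iBC_i}$ from $\rho_{A_iC_i}$ with trace-norm error at most the sum $\Theta_i$ of the three defects. Data processing and continuity of the conditional entropy of a qubit \cite{AF} give $I(A_i:B|C_i)\le C\sqrt{\Theta_i}$. Under the alternative, some defect is therefore at least $c(\eps/t)^2$. Apply Theorem~\ref{thm:upper} to every task, with a majority vote over $O(\log(2t))$ repetitions.

For the first lower bound, the calculation in Lemma~\ref{lem:d} shows that distinguishing $(I+O)/D$ from $I/D$ takes $cD$ copies. The former state has rank at most $(D+1)/2$. By \eqref{eq:TO} and concentration, the purities of its marginals on $AC$ and $BC$ are at most $5/4+o(1)$ times their minima, with probability $1-o(1)$. Then $I(A:B|C)\ge\log2-2\log(5/4)-o(1)>1/5$.

For the second, store the label in $A$ and apply Theorem~\ref{thm:lower} to $H=U(B)$. Lossless tasks have $I(A:B|C)=0$. By \cite{FR}, some channel from $C$ to $BC$ recovers any state to trace distance $\sqrt{I(A:B|C)}$. Hence $I(A:B|C)\ge(\Acc-\Acc_H)^2$.
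\end{proof}

The dimension dependence in Corollary~\ref{cor:cmi} is optimal up to logarithms whenever $d_B\ge d_Ad_C$ or $d_A$ is polylogarithmic in $D$. For three systems of equal dimension it gives $\widetilde O(D^{4/3})$ copies, a case in which the bound of \cite{GY} exceeds the cost $D^2$ of tomography.

\section{Discussion and Conclusion}

Deciding whether a symmetry discards label information costs as much as learning the symmetric model and performing one equality test. A small commutant makes this decision quadratically cheaper than tomography. For global spin flip the same formula leaves no polynomial saving, although the Hilbert--Schmidt breaking signal of \cite{Chen} can be detected with a number of copies independent of the dimension.

The results concern dimension dependence under collective measurements. The powers of $1/\eps$ and of the logarithm in Theorem~\ref{thm:upper} are large and have not been optimized, and we make no claim about circuit size. The null hypothesis is exact: the output \textsc{retain} certifies a small defect, while \textsc{release} certifies only that the defect is nonzero. The lower bounds exclude groups that act by scalars on most of the space. Finally, when all three registers in Corollary~\ref{cor:cmi} are large, it remains open whether $d_A^2d_C^2$ can be replaced by $d_C^2$.

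\end{document}
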